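# From Prediction Rates to Variable Importance: A Sharp, Dimension-free Posterior Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a posterior for a regression function $f_0$ can recover the variable importance $\Psi_j=\|\partial f_0/\partial x^j\|^2_{L^2(P)}$. Deng et al. (2022) assume a fixed dimension and a bounded differentiation operator. We allow any dimension, non-differentiable posterior draws, and an unknown covariate density with no smoothness. Suppose the posterior has squared error $\epsilon$, and $f_0$ lies in a class of local complexity $\epsilon$ whose members are $\beta$-smooth in $x^j$. We construct a corrected posterior for $\Psi_j$ that contracts at rate $\epsilon^{1-1/\beta}+\omega_j(n^{-1/2})$ plus a sampling error, where $\omega_j$ is the modulus of continuity of the linearized functional. A matching lower bound holds design by design and function by function. We also prove a Bernstein–von Mises theorem that needs no estimate of the covariate density or its score. For sufficiently smooth sparse regression in $d$ variables, root-$n$ estimation is possible exactly when $\log d=O(n^{(\beta-2)/(2\beta-2)})$.

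## 1 Introduction

The mean squared partial derivative is an established measure of a covariate's relevance [2, 3]. Liu [4] studied its posterior under neural network priors. Deng, Coker, Mukherjee, Liu and Coull [1] sought one guarantee for all model classes. Their Theorem 1 asserts that squared prediction error $\epsilon_n$ yields importance error $\epsilon_n$ when differentiation is a bounded operator on the model. Their Theorem 2 adds asymptotic normality under a rank condition.

Two difficulties remain. First, differentiation is not uniformly bounded on models of increasing resolution. Second, even when it is bounded, the error of the plug-in score is generally of order $\sqrt{\epsilon_n}$. Appendix A.1 gives a counterexample to the rate stated in [1].

Other work addresses parts of the problem. Plug-in Gaussian processes estimate derivatives at nearly optimal rates [5], and smoothed neural networks give derivative-based screening tests [6]. A rate for the derivative, however, gives only a first-order bound for $\Psi_j$. The classical second-order theory of integrated squared derivatives [7, 8] concerns a fixed dimension and a known weight.

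The closest methods use balancing weights. Building on Donoho [9], Hirshberg and Wager [10] estimate continuous linear functionals efficiently without a rate for the Riesz representer. Gu, Yin, Cai and Fan [11] balance the difference class of a black-box learner. Optimality for black-box learners is studied in [11–14]. Yiu, Fong, Holmes and Rousseau [15] correct posterior draws using an influence function and the Bayesian bootstrap; see [16] for high-dimensional regression. Our construction combines these two ideas. The analysis must differ because $\Psi_j$ is quadratic in an unbounded operator, and its linearization often has no square-integrable representer.

**Contributions.** Theorem 1 gives a finite-sample contraction bound for an arbitrary initial posterior and a general reference class. In the well-specified case its worst-case rate for one variable is $(\epsilon+n^{-1/2})^{1-1/\beta}$. When $\epsilon\ge n^{-1/2}$, this is the square of the rate implied by derivative estimation. Theorem 2 gives valid credible intervals. Theorem 3 shows that every term in the rate is necessary, and that contraction alone cannot give a second-order rate. Section 4 derives exact minimax rates in high dimension. The main new tool is Lemma 2, which shows that a bounded approximate representer attains the optimal bias–variance trade-off up to a constant.

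## 2 Preliminaries

**Problem Setup.** We observe $n$ independent copies of $(x,y)$, where

$$y=f_0(x)+e,\qquad x\sim P\text{ on }\mathbb R^d,\qquad e\sim N(0,\sigma^2)\text{ independent of }x.$$

Let $J\subset\{1,\dots,d\}$ index the variables to be scored. Each takes values in $I$, which is either $[0,1]$ or $\mathbb R$. The other variables are unrestricted. Write $Ph$ for expectation, $\|\cdot\|_q$ for the $L^q(P)$ norm, and $D_j=\partial/\partial x^j$. Put

$$\Psi_j=P(D_jf_0)^2,\qquad v_j=\operatorname{Var}_P\{(D_jf_0)^2\}.$$

Fix $\beta>1$, and let $r=\lceil\beta\rceil-1$ and $\theta=1-1/\beta$. Let $\mathcal S_j$ contain the Borel functions $h$ for which every section $u\mapsto h(u,x^{-j})$ lies in the unit Hölder ball. That is, its derivatives of orders $0,\dots,r$ are bounded by one, and its $r$th derivative has $(\beta-r)$-Hölder constant at most one. No regularity in $x^{-j}$ is required.

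Constants $c,C>0$ depend only on $\beta,\sigma$ and the constants $A,L\ge1$ below. Everything else may vary with $n$. Reference classes are assumed separable, so that suprema and near-minimizers are measurable.

### 2.1 Conditions on the Posterior, Design and Reference Class

Split the sample into blocks $b=0,\dots,B$ of size $m$, so that $n=(B+1)m$. Denote their empirical measures by $\mathbb P_b$ and their empirical $L^2$ norms by $\|\cdot\|_{(b)}$. Let $\Pi$ be any distribution on functions computed from block 0. It may be an exact posterior, an approximate posterior, or a point mass.

With independent random signs $\xi_i$, define

$$\mathcal R_m(\mathcal H)=\mathbb E\sup_{h\in\mathcal H}\Big|\frac1m\sum_{i=1}^m\xi_ih(x_i)\Big|.$$

For a number $\epsilon$ with $\log(|J|n)/m\le\epsilon\le1$, we use three conditions.

1. **Contraction.** The quantity $\eta_n(M)=\mathbb E_0\Pi(\|g-f_0\|_{(0)}^2>M\epsilon)$ satisfies $\eta_n(M_n)\to0$ whenever $M_n\to\infty$.

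2. **Design.** For each $j\in J$, the variable $x^j$ has a conditional density on $I$ with $p_j(u\mid x^{-j})\le A\,p_j(u'\mid x^{-j})$ whenever $|u-u'|\le1$.

3. **Reference class.** There is a known class $\mathcal F$ with $\mathcal F\cup\{f_0\}\subset L\mathcal S_j$ for all $j\in J$. Some $f_*\in\mathcal F$ has $\|f_*-f_0\|_2\le a\le\sqrt\epsilon$. Moreover $\mathcal R_m(\mathcal G_\epsilon)\le\epsilon$, where
$$\mathcal G=\{t(f-f'):f,f'\in\mathcal F,\ 0\le t\le1\},\qquad \mathcal G_\epsilon=\{h\in\mathcal G:\|h\|_2^2\le\epsilon\}.$$

Condition (1) is the contraction hypothesis of [1], applied to block 0. Condition (2) permits discontinuous densities and dependent covariates. Condition (3) is the usual fixed-point bound on local complexity [17]. The well-specified case is $a=0$. Draws from $\Pi$ need not be differentiable or belong to $\mathcal F$.

Let $s\in[1,|J|]$ bound the number of variables in $J$ on which any one member of $\mathcal F\cup\{f_0\}$ depends. The choice $s=|J|$ is always allowed.

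### 2.2 The Modulus of Variable Importance

Following [9], define

$$\ell_j(h)=P(D_jf_0\,D_jh),\qquad \omega_j(t)=\sup\{\ell_j(h):h\in\mathcal S_j,\ \|h\|_2\le t\}.$$

We call $\alpha_j\in L^2(P)$ a *representer* if $\ell_j(h)=P(\alpha_jh)$ for all $h\in\mathcal S_j$. Neither $\omega_j$ nor $\alpha_j$ is an input to the method.

## 3 Methods

### 3.1 A Corrected Posterior for Variable Importance

**Projection.** Replace each draw $g\sim\Pi$ by an $f\in\mathcal F$ that minimizes $\|g-f\|_{(0)}$ to within $\sqrt\epsilon$. Retain one independent projected draw $\bar f$ as a pilot.

**Balancing.** For $j\in J$, $b\ge1$ and $w\in\mathbb R^m$, put

$$\Delta_{jb}(w)=\sup\big\{|\mathbb P_b(D_j\bar f\,D_jh-wh)|:h\in\mathcal G,\ \|h\|_{(b)}^2\le\epsilon\big\}.$$

Given $\lambda>0$, let $w_{jb}$ be the minimum-norm minimizer of the convex function $\Delta_{jb}(w)+\lambda\|w\|_{(b)}$. These weights are computed once and serve all draws.

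**Correction.** For a projected draw $f$ and independent $W\sim\mathrm{Dirichlet}(1,\dots,1)$, set

$$\psi_{jb}(f)=\mathbb P_b\{(D_jf)^2+2w_{jb}(y-f)\},\qquad \tilde\psi_j=\sum_{b=1}^BW_b\,\psi_{jb}(f).$$

The corrected posterior $\tilde\Pi$ is the law of $(\tilde\psi_j)_{j\in J}$ given the data and $\bar f$. Below, $\mathbb E_0$ also averages over $\bar f$.

### 3.2 Theoretical Guarantees

**Posterior Convergence.** One correction block is enough for rates.

**Theorem 1 (Contraction of the Corrected Posterior).** *Assume (1)–(3). Take $B=1$ and $\lambda=a+\sqrt{\log(2s)/m}$, and define*

$$r_j=\epsilon^{\theta}+\omega_j(\lambda)+\sqrt{v_j\log(2s)/m}.$$

*For every $M\ge1$,*

$$\mathbb E_0\tilde\Pi\big(|\tilde\psi_j-\Psi_j|>CMr_j\text{ for some }j\in J\big)\le2\eta_n(M)+\frac CM+\frac Cn.$$

*Moreover, $\max_jr_j\le C(\epsilon+\lambda)^\theta$.*

Appendix B contains the proof. The constants do not depend on $d$. The same tuning adapts to the unknown modulus of each variable, and irrelevant variables have rate $\epsilon^\theta$. If $a=0$ and differentiation is bounded in the empirical norm, the rate becomes $\epsilon+\lambda$ (Remark 1). The rate sought in [1] is therefore achieved after correction.

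**Statistical Efficiency and Uncertainty Quantification.** For inference we let the number of blocks grow, possibly very slowly.

**Theorem 2 (Bernstein–von Mises Theorem).** *Assume (1)–(3), let $B\to\infty$, and take $j\in J$. Suppose also that:*

4. *$a+\epsilon^\theta=o(\lambda)$ and $\lambda=o(n^{-1/2})$;*
5. *a representer exists, $\alpha_j^2$ is uniformly integrable along the sequence, and $\liminf v_j>0$.*

*Put $\hat\psi_j=B^{-1}\sum_b\psi_{jb}(\bar f)$ and $V=v_j+4\sigma^2B^{-1}\sum_b\|w_{jb}\|_{(b)}^2$. Then*

$$\sqrt{n/V}\,(\hat\psi_j-\Psi_j)\overset d\to N(0,1),\qquad \sup_t\Big|\tilde\Pi\big(\sqrt{n/V}\,(\tilde\psi_j-\hat\psi_j)\le t\big)-\Phi(t)\Big|\overset P\to0,$$

*and $V\le v_j+4\sigma^2\|\alpha_j\|_2^2+o_P(1)$.*

Appendix C contains the proof. Equal-tailed credible intervals thus have asymptotically exact coverage. The bound on $V$ is the variance of the nonparametric influence function $(D_jf_0)^2-\Psi_j+2\alpha_j(y-f_0)$. The variance can be smaller, since $\mathcal F$ restricts the model. No smoothness, sparsity or estimation rate is assumed for $\alpha_j$.

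**Optimality.** The lower bound can be centered at any given design and regression function.

**Theorem 3 (Lower Bounds).** *Let $J=\{j\}$, $n=2m$ and $(\log n)/m\le\epsilon\le1$.*

*(i) Let $P$ satisfy (2), with $x^{-j}$ atomless, and let $f^\circ\in(L-1)\mathcal S_j$. Let $r^\circ$ be the value of $r_j$ at $(P,f^\circ)$ for $a=0$. There are a finite class $\mathcal F\ni f^\circ$ and a design $P'$ such that every truth in $\{P,P'\}\times\mathcal F$ satisfies (1)–(3) with $a=0$, $\Pi=\delta_{f^\circ}$ and $3A$ in place of $A$. Every such truth has $r_j\le Cr^\circ$, and*

$$\inf_T\ \max_{\{P,P'\}\times\mathcal F}\Pr(|T-\Psi_j|\ge cr^\circ)\ge\tfrac14.$$

*(ii) Let $0<a\le\sqrt\epsilon$, $A\ge3$ and $L\ge2$. For $d$ large enough, there is a family of truths satisfying (1)–(3) with $\mathcal F=\{x^j\}$ and $\Pi=\delta_{x^j}$ on which the same lower bound holds with $ca^\theta$ in place of $cr^\circ$.*

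Appendix D contains the proof. Taking $a=\sqrt\epsilon$ in (ii) shows that contraction and smoothness alone cannot guarantee an error below order $\epsilon^{\theta/2}$. A second-order rate needs further information, such as an accurate reference class.

## 4 Example Analysis

**The Role of the Design.** The modulus covers regular and irregular problems together.

**Proposition 4.** *Assume (2) and $f_0\in L\mathcal S_j$.*

*(a) Always $\omega_j(t)\le Ct^\theta$, and $\omega_j=0$ if $D_jf_0=0$.*

*(b) If a representer exists, then $\omega_j(t)\le\|\alpha_j\|_2t$. Otherwise $\omega_j(t)/t\to\infty$ as $t\to0$.*

*(c) If $P$ is uniform on $[0,1]^d$ and $f_0(x)=x^j$, then $\omega_j(t)\asymp t^{2\beta/(2\beta+1)}$ for $t\le1$.*

By (b) and Theorem 3, a representer is necessary for locally uniform root-$n$ estimation. When $I=\mathbb R$, $\beta\ge2$ and $p_j$ has finite average Fisher information for location, integration by parts gives $\alpha_j=-D_j^2f_0-D_jf_0\,D_j\log p_j$. Part (c) shows that a boundary alone can slow the rate to $n^{-\beta/(2\beta+1)}$.

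**Sparse Regression.** Fix $s\ge2$ and $A\ge3$, and let $J=\{1,\dots,d\}$ with $d\ge s$ and $\log d=o(n)$. Let $\mathcal F_s$ contain the functions on $[0,1]^d$ that depend on at most $s$ coordinates through a member of the unit ball of $C^\beta([0,1]^s)$. The following rates are in probability, over $f_0\in\mathcal F_s$ and all designs satisfying (2).

**Corollary 5 (Exact High-dimensional Rates).**

*(a) If $\beta>s/2$, the minimax rate for $(\Psi_j)_{j\le d}$ in maximum norm is*

$$\Big(\frac1{\sqrt n}+\frac{\log d}n\Big)^{1-1/\beta}.$$

*(b) If $\beta>2+s/2$ and we restrict to truths with $\|\alpha_1\|_2\le1$, the minimax rate for $\Psi_1$ is*

$$\frac1{\sqrt n}+\Big(\frac{\log d}n\Big)^{1-1/\beta}.$$

*It is root-$n$ exactly when $\log d=O(n^{(\beta-2)/(2\beta-2)})$. If $O$ is replaced by $o$, conditions (1)–(4) can be met with $B\to\infty$.*

Appendix E proves both statements. The exponent $1-1/\beta$ on $(\log d)/n$ is the cost of differentiation. For a coefficient in sparse linear regression with unknown design, the corresponding exponent is one [18].

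## 5 Discussion and Future Directions

The term $\epsilon^\theta$ describes the cost of learning the regression function, and its order does not depend on the smoothness of the design. That smoothness enters only through $\omega_j$.

**Limitations.** The guarantees concern a corrected posterior and use conditions (2)–(3) in place of the bounded-operator assumption of [1]. Condition (2) excludes Gaussian tails in the scored variables. The method requires $\mathcal F$ and upper bounds $\epsilon$ and $a$, and evaluating $\Delta_{jb}$ may be computationally hard. The term $\epsilon^\theta$ is optimal over classes of a given complexity, but particular classes can allow faster rates, as in [7]. We report no experiments. Adaptation to the reference class is a natural next question.

## References

[1] W. Deng, B. Coker, R. Mukherjee, J. Z. Liu, B. A. Coull. Towards a unified framework for uncertainty-aware nonlinear variable selection with theoretical guarantees. arXiv:2204.07293, 2022.

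[2] A. Samarov. Exploring regression structure using nonparametric functional estimation. *JASA*, 1993.

[3] L. Rosasco, S. Villa, S. Mosci, M. Santoro, A. Verri. Nonparametric sparsity and regularization. *JMLR*, 2013.

[4] J. Z. Liu. Variable selection with rigorous uncertainty quantification using deep Bayesian neural networks. *AISTATS*, 2021.

[5] Z. Liu, M. Li. Optimal plug-in Gaussian processes for modelling derivatives. arXiv:2210.11626, 2022.

[6] J. Fan, W. Wang, Y. Zhao. Conditional nonparametric variable screening by neural factor regression. arXiv:2408.10825, 2024.

[7] P. Bickel, Y. Ritov. Estimating integrated squared density derivatives. *Sankhyā A*, 1988.

[8] L.-S. Huang, J. Fan. Nonparametric estimation of quadratic regression functionals. *Bernoulli*, 1999.

[9] D. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.*, 1994.

[10] D. Hirshberg, S. Wager. Augmented minimax linear estimation. *Ann. Statist.*, 2021.

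[11] Y. Gu, Q. Yin, T. Cai, J. Fan. Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368, 2026.

[12] Y. Gu. Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541, 2026.

[13] H. Hu, D. Simchi-Levi. Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997, 2026.

[14] S. Balakrishnan, E. Kennedy, L. Wasserman. The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116, 2023.

[15] A. Yiu, E. Fong, C. Holmes, J. Rousseau. Semiparametric posterior corrections. arXiv:2306.06059, 2023.

[16] Q. Chen, Z. Fang, R. Liu. Debiased inference via posterior corrections for high-dimensional regression. arXiv:2512.09257, 2025.

[17] P. Bartlett, O. Bousquet, S. Mendelson. Local Rademacher complexities. *Ann. Statist.*, 2005.

[18] T. T. Cai, Z. Guo. Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.*, 2017.

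[19] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[20] K. Fan. Minimax theorems. *PNAS*, 1953.

[21] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[22] J. Robins, E. Tchetgen Tchetgen, L. Li, A. van der Vaart. Semiparametric minimax rates. *Electron. J. Statist.*, 2009.

[23] A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[24] S. van de Geer. *Empirical Processes in M-Estimation*. Cambridge, 2000.

## A Additional Background and Technical Derivations

We drop the index $j$ where possible. Three standard results are used.

- **Contraction** [19, Theorem 4.12]. Applying $\kappa$-Lipschitz maps that vanish at zero to the coordinates $h(x_i)$ multiplies a Rademacher average by at most $2\kappa$.

- **Concentration** [17, Theorem 2.1]. Suppose $|u|\le U$ and $Pu^2\le\nu$ on $\mathcal H$. With probability at least $1-2e^{-2m\epsilon}$,
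$$\sup_{u\in\mathcal H}|(\mathbb P_b-P)u|\le C\{\mathcal R_m(\mathcal H)+\sqrt{\nu\epsilon}+U\epsilon\}.\tag{A.1}$$

- **Minimax** [20]. If $F(\alpha,h)$ is convex and lower semicontinuous in $\alpha$ on a compact convex set, and concave in $h$ on a convex set, then $\min_\alpha\sup_hF=\sup_h\min_\alpha F$.

### A.1 The Uncorrected Score Is First Order

Take $d=1$, uniform $x$ on $[0,1]$, and $f_0(x)=x$. Use the feature $\phi(x)=n^{-5/12}x$ with a standard normal coefficient. The slope then has prior $N(0,n^{-5/6})$.

By conjugacy, its posterior mean falls short of one by order $n^{-1/6}$, and its posterior standard deviation is $O_P(n^{-1/2})$. Both hypotheses of [1, Theorem 1] hold with $\epsilon_n=n^{-1/3}$, since $\|Df\|_2^2=3\|f\|_2^2$ on this model. Yet the squared slope has error of order $n^{-1/6}$. The step that fails in [1] is the inequality $|\|u\|^2-\|v\|^2|\le\|u-v\|^2$.

### A.2 Smoothing in One Coordinate

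**Lemma 1.** *Assume (2). For each $K\ge1$ there is a linear operator $S$, mapping bounded Borel functions into multiples of $\mathcal S$, such that $S$ and $T=DS$ satisfy:*

*(a) $\|Sh-h\|_\infty\le CK^{-\beta}$ and $\|Th-Dh\|_\infty\le CK^{1-\beta}$ for $h\in\mathcal S$;*

*(b) $S$, $T/K$ and their $L^2(P)$ adjoints have norm at most $C$ on $L^q(P)$, for $q=1,2,\infty$;*

*(c) $\mathcal R_m(T\mathcal H)\le CK\,\mathcal R_m(\mathcal H)$ for every uniformly bounded class $\mathcal H$.*

*Proof.* Let $\chi\ge0$ be a nonzero smooth function supported in $(0,1)$. Let $\pi_0,\dots,\pi_r$ be orthonormal polynomials for the weight $\chi$, and put $Q(t,z)=\chi(z)\sum_l\pi_l(t)\pi_l(z)$. Set $t(u)=u$ if $I=[0,1]$ and $t(u)=0$ otherwise. Define

$$k(u,v)=KQ\big(t(u),K(v-u)+t(u)\big),\qquad Sh(x)=\int k(x^j,v)h(v,x^{-j})\,dv.$$

The kernel is supported on $v\in I$ with $|u-v|\le1/K$. It satisfies $|\partial_u^lk|\le CK^{1+l}$ for $l\le r+1$. The operator $S$ reproduces polynomials of degree at most $r$, so $T$ reproduces their derivatives. Taylor's theorem gives (a).

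By (2), $\int|k(u,v)|p_j(u\mid x^{-j})\,du\le Cp_j(v\mid x^{-j})$. Also $\int|k(u,v)|\,dv\le C$. The same bounds hold for $\partial_uk/K$, so Schur's test gives (b).

For (c), let $\tau_t$ shift $x^j$ by $t$ when the result lies in $I$, and fix $x$ otherwise. Then

$$Th(x)=\int_{-1/K}^{1/K}c_t(x)\,h(\tau_tx)\,dt,\qquad |c_t|\le CK^2.$$

By contraction, it suffices to bound the Rademacher average under the law $P_t$ of $\tau_tx$ by $(A+1)\mathcal R_m(\mathcal H)$.

Condition (2) gives $P_t\le(A+1)P$. We may therefore generate $x_i\sim P$ by taking $z_i\sim P_t$ when an independent Bernoulli variable $\delta_i$ of mean $1/(A+1)$ equals one, and an independent draw from the residual law otherwise. Two applications of Jensen's inequality give

$$\mathbb E\sup_h\Big|\sum_i\xi_ih(x_i)\Big|\ge\mathbb E\sup_h\Big|\sum_i\xi_i\delta_ih(z_i)\Big|\ge\frac1{A+1}\mathbb E\sup_h\Big|\sum_i\xi_ih(z_i)\Big|.\qquad\square$$

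Parts (a) and (b) imply, for $h\in\mathcal S$, $K\ge1$ and $q=1,2$,

$$\|Dh\|_q\le C(K\|h\|_q+K^{1-\beta}),\qquad\text{and hence}\qquad\|Dh\|_q\le C\|h\|_q^\theta.\tag{A.2}$$

### A.3 Bounded Approximate Representers

Write $\delta(\alpha)=\sup_{h\in\mathcal S}|\ell(h)-P(\alpha h)|$. Hilbert space duality controls $\delta(\alpha)+\lambda\|\alpha\|_2$, but our empirical process bounds also need control of $\|\alpha\|_\infty$. We obtain both through a splitting in the spirit of the Calderón–Zygmund decomposition.

**Lemma 2.** *Assume (2) and $f_0\in L\mathcal S$. For all $\lambda>0$ and $K\ge1$, there is $\alpha$ with*

$$\|\alpha\|_\infty\le CK,\qquad \delta(\alpha)+\lambda\|\alpha\|_2\le C\{\omega(\lambda)+K^{1-\beta}\}.$$

*Proof.* Put $\bar\omega=\omega(\lambda)+K^{1-\beta}$, $\mu=\bar\omega/\lambda^2$ and $\tau=K/\mu$. Define $H(t)=\min(\mu t^2,K|t|)$, whose two branches meet at $|t|=\tau$. We first show that

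$$\ell(h)\le C_1\{\bar\omega+PH(h)\}\qquad(h\in\mathcal S).\tag{A.3}$$

If $g\in C_0\mathcal S$ with $C_0\ge1$, dividing $g$ by $\max(C_0,\|g\|_2/\lambda)$ gives

$$\ell(g)\le\omega(\lambda)\max(C_0,\|g\|_2/\lambda)\le C_0\bar\omega+\mu\|g\|_2^2.\tag{A.4}$$

If $\tau\ge1$, then $H(h)=\mu h^2$ and (A.3) follows. Suppose $\tau<1$.

*Step 1: partition.* Put $\rho=1/\lceil2\tau^{-1/\beta}\rceil$, so that $\tau^{1/\beta}/3\le\rho\le\tau^{1/\beta}/2$. Take a smooth nonnegative partition of unity $\chi_i(u)=\chi(u/\rho-i)$, with $\chi$ supported in $[-1,1]$. Let $I_i=[(i-1)\rho,(i+1)\rho]\cap I$ for $i\rho\in I$. These cells have lengths between $\rho$ and $2\rho<1$, and they have bounded overlap.

Fix a section of $h$. On each cell, its Taylor polynomial $\pi$ at $i\rho$ satisfies $|h^{(k)}-\pi^{(k)}|\le(2\rho)^{\beta-k}$ for $k\le r$. In particular $|h-\pi|\le\tau$. Call the cell *low* if $\sup_{I_i}|h|\le5\tau$, and *high* otherwise. Define

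$$g_2=\sum_{i\text{ low}}\chi_ih,\qquad g_1=h-g_2.$$

Both functions are Borel in $x$, since the cell suprema are Borel in $x^{-j}$.

*Step 2: low cells.* Here $|\pi|\le6\tau$. Markov's polynomial inequality gives $|h^{(k)}|\le C\rho^{\beta-k}$ for $k\le r$. Thus $v\mapsto\rho^{-\beta}h(\rho(i+v))$ has bounded Hölder norm on the rescaled cell. Multiplying by $\chi$, scaling back and using bounded overlap shows that $g_2\in C\mathcal S$. Hence also $g_1\in C\mathcal S$.

Since $|g_2|\le\min(|h|,5\tau)$, we have $\mu g_2^2\le5H(h)$. By (A.4), $\ell(g_2)\le C\bar\omega+5PH(h)$.

*Step 3: high cells.* Here $U=\sup_{I_i}|\pi|>4\tau$, and $|h|\le2U$ on the cell. Markov's inequality gives a subinterval of length at least $c\rho$ on which $|\pi|\ge U/2$. On it, $|h|\ge U/4>\tau$. By (2),

$$\int_{I_i}|h|\,p_j\le C\int_{I_i}|h|\,1\{|h|>\tau\}\,p_j.$$

Summing over high cells and integrating over $x^{-j}$ gives $K\|g_1\|_1\le C\,PH(h)$. By (A.2),

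$$\ell(g_1)\le L\|Dg_1\|_1\le C\{PH(h)+K^{1-\beta}\}.$$

This proves (A.3).

*Step 4: duality.* On the weakly compact set $\{|\alpha|\le2C_1K\}\subset L^2(P)$, consider

$$F(\alpha,h)=\ell(h)-P(\alpha h)+\frac{\|\alpha\|_2^2}{4C_1\mu}.$$

For a given $h\in\mathcal S$, choose $\alpha=2C_1\operatorname{sign}(h)\min(\mu|h|,K)$. Then $\alpha h=2C_1H(h)$ and $\alpha^2\le4C_1^2\mu H(h)$. By (A.3), $F(\alpha,h)\le C_1\bar\omega$.

The minimax theorem supplies a single $\alpha$ with this bound for all $h\in\mathcal S$. Taking $h=0$ gives $\lambda\|\alpha\|_2\le2C_1\bar\omega$. Symmetry of $\mathcal S$ gives $\delta(\alpha)\le C_1\bar\omega$. $\square$

## B Proof for Posterior Convergence

Set $K=\epsilon^{-1/\beta}$, so that $K\epsilon=K^{1-\beta}=\epsilon^\theta$. Put $h_*=f_*-f_0$ and $\mathcal H=\mathcal G_\epsilon\cup\{h_*\}$. For each $j$, fix a deterministic function $\alpha$ with $\|\alpha\|_\infty\le CK$.

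**Lemma 3.** *With probability at least $1-C/n$, the following hold for all $j\in J$ and all blocks.*

*(a) For $h\in\mathcal G$, $\|h\|_2^2\le C(\|h\|_{(b)}^2+\epsilon)$ and $\|h\|_{(b)}^2\le C(\|h\|_2^2+\epsilon)$.*

*(b) For $h\in\mathcal H$, the quantities $\|Dh\|_{(b)}^2$, $|(\mathbb P_b-P)(Df_0Dh)|$ and $|(\mathbb P_b-P)(\alpha h)|$ are at most $C\epsilon^\theta$.*

*(c) $\|h_*\|_{(b)}^2\le C\epsilon$ and $\|\alpha\|_{(b)}\le\|\alpha\|_2+CK\sqrt\epsilon$.*

*Proof.* Each concentration bound below fails with probability at most $2(|J|n)^{-2}$. There are at most $C|J|n$ of them.

(a) Since $\mathcal G$ is star-shaped, $\mathcal G_{R^2\epsilon}\subset R\mathcal G_\epsilon$ for $R\ge1$. Contraction and (A.1), applied to squares, give $|\|h\|_{(b)}^2-\|h\|_2^2|\le CR\epsilon$ on $\mathcal G_{R^2\epsilon}$. Fix $R$ so that this is at most $R^2\epsilon/2$. Rescaling larger elements to squared norm $R^2\epsilon$ gives

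$$|\|h\|_{(b)}^2-\|h\|_2^2|\le\tfrac12\max(\|h\|_2^2,R^2\epsilon)\qquad(h\in\mathcal G).$$

(b) We have $\mathcal R_m(\mathcal H)\le\epsilon+\sqrt{\epsilon/m}\le C\epsilon$. Lemma 1 gives

$$\mathcal R_m(D\mathcal H)\le C(K\epsilon+K^{1-\beta})\le C\epsilon^\theta.$$

On $\mathcal H$ we also have $|Dh|\le2L$ and, by (A.2), $\|Dh\|_2^2\le C\epsilon^\theta$. Contraction and (A.1) give the first two bounds. The class $\alpha\mathcal H$ has Rademacher average at most $CK\epsilon$, second moments at most $CK^2\epsilon$, and envelope $CK$. So (A.1) gives the third.

(c) Apply Bernstein's inequality to $h_*^2$ and $\alpha^2$. For the latter it gives $\|\alpha\|_{(b)}^2\le\|\alpha\|_2^2+CK\sqrt\epsilon\,\|\alpha\|_2+CK^2\epsilon$. $\square$

**Lemma 4.** *On this event, suppose that the draws producing $f$ and $\bar f$ both satisfy $\|g-f_0\|_{(0)}^2\le M\epsilon$, with $M\ge1$. Then for all $j\in J$ and $b\ge1$, with $w=w_{jb}$,*

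$$\Delta_{jb}(w)+\lambda\|w\|_{(b)}\le C\{\sqrt M\epsilon^\theta+\delta(\alpha)\}+\lambda(\|\alpha\|_2+CK\sqrt\epsilon),\tag{B.1}$$

$$\psi_{jb}(f)-\Psi_j=(\mathbb P_b-P)(Df_0)^2+2\mathbb P_b(we)-2\mathbb P_b(wh_*)+R_{jb},\tag{B.2}$$

*where $|R_{jb}|\le C\{\sqrt M\Delta_{jb}(w)+M\epsilon^\theta+\omega_j(a)\}$. This also holds with $f=\bar f$.*

*Proof.* The projection satisfies $\|f-f_*\|_{(0)}\le2\|g-f_*\|_{(0)}+\sqrt\epsilon\le C\sqrt{M\epsilon}$. Lemma 3 and rescaling within $\mathcal G$ now give

$$\|f-f_*\|_{(b)}^2\le CM\epsilon,\qquad\|D(f-f_0)\|_{(b)}^2\le CM\epsilon^\theta.\tag{B.3}$$

The same bounds hold for $\bar f$.

If $h\in\mathcal G$ and $\|h\|_{(b)}^2\le\epsilon$, then $h\in C\mathcal G_\epsilon$. Write

$$\mathbb P_b(D\bar fDh-\alpha h)=\mathbb P_b\{D(\bar f-f_0)Dh\}+(\mathbb P_b-P)(Df_0Dh-\alpha h)+\{\ell(h)-P(\alpha h)\}.$$

The three terms are bounded in absolute value by $C\sqrt M\epsilon^\theta$, $C\epsilon^\theta$ and $2L\delta(\alpha)$. Comparing the objective at $w$ with its value at $(\alpha(x_i))_i$ proves (B.1).

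Direct expansion gives (B.2) with

$$\begin{aligned}R_{jb}={}&2\mathbb P_b\{D\bar f\,D(f-f_*)-w(f-f_*)\}+2\mathbb P_b(D\bar f\,Dh_*)\\&+\mathbb P_b\{D(f-f_0)\,D(f+f_0-2\bar f)\}.\end{aligned}$$

By (B.3) and rescaling, the first term is at most $C\sqrt M\Delta_{jb}(w)$ in absolute value. The second is at most $C\sqrt M\epsilon^\theta+2|\ell(h_*)|$, and $|\ell(h_*)|\le2L\omega(a)$. The third is at most $CM\epsilon^\theta$ by Cauchy–Schwarz. $\square$

**Proof of Theorem 1.** Take $\alpha$ from Lemma 2. The hypotheses of Lemma 4 fail with probability at most $2\eta_n(M)+C/n$. Since $\lambda\le2\sqrt\epsilon$, we have $\lambda K\sqrt\epsilon\le2\epsilon^\theta$. Using also $a\le\lambda$, we obtain

$$\Delta_{j1}(w_{j1})+\lambda\|w_{j1}\|_{(1)}\le C\sqrt Mr_j,\qquad|R_{j1}|\le CMr_j.$$

It remains to bound the first three terms in (B.2).

The sampling term vanishes for all but $s$ indices. By Bernstein's inequality, outside probability $(2s)^{1-M}$ it is bounded for all $j$ by

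$$\sqrt{2Mv_j\log(2s)/m}+CM\log(2s)/m\le CMr_j.$$

If $D_j\bar f=0$, then $w_{j1}=0$, so at most $s$ noise terms are nonzero. Given $\bar f$ and the covariates, they are centered Gaussian. Outside probability $(2s)^{1-M}$,

$$|\mathbb P_1(w_{j1}e)|\le\sigma\sqrt{2M}\,\lambda\|w_{j1}\|_{(1)}\le CMr_j\qquad\text{for all }j.$$

Finally, $\|h_*\|_{(1)}^2\le Ma^2$ outside probability $1/M$. Then $|\mathbb P_1(w_{j1}h_*)|\le\sqrt M\lambda\|w_{j1}\|_{(1)}\le CMr_j$.

Adding the failure probabilities proves the main bound. The bound on $\max_jr_j$ follows from (A.2) and $v_j\le L^4$. $\square$

**Remark 1.** Suppose also that $a=0$ and $\|D_jh\|_{(1)}\le C\|h\|_{(1)}$ on the span of $\mathcal F$. The Riesz theorem in $\mathbb R^m$ gives a vector $w$ with $\Delta_{j1}(w)=0$ and $\|w\|_{(1)}\le CL$. The minimized objective is therefore at most $C\lambda$. The second term of $R_{j1}$ vanishes, and the third is at most $CM\epsilon$. The same proof gives the rate $\epsilon+\lambda$.

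## C Proof for Asymptotic Normality

**Step 1: comparison weights.** Let $\alpha^\flat=\alpha_j1\{|\alpha_j|\le K\}$, and set

$$\alpha=\alpha^\flat+S^*(\alpha_j-\alpha^\flat).$$

For bounded $g$, the definition of a representer gives $P(\alpha_jSg)=P(Df_0\,Tg)$. Thus $S^*\alpha_j=T^*Df_0$, and Lemma 1 gives $\|\alpha\|_\infty\le CK$.

Since $K\to\infty$, uniform integrability gives $\|\alpha-\alpha_j\|_2\le C\|\alpha_j-\alpha^\flat\|_2\to0$. Moreover,

$$\ell(h)-P(\alpha h)=P\{(\alpha_j-\alpha^\flat)(h-Sh)\},$$

so $\delta(\alpha)=o(\epsilon)$. Also $K\sqrt\epsilon=\epsilon^\theta/\sqrt\epsilon\le\sqrt n\,\epsilon^\theta\to0$.

Apply Lemma 4 with $M\to\infty$ so slowly that $M\epsilon^\theta=o(\lambda)$ and $M\lambda=o(n^{-1/2})$. With probability tending to one, uniformly over $b$,

$$\|w_{jb}\|_{(b)}\le\|\alpha_j\|_2+o(1),\qquad\Delta_{jb}(w_{jb})=O(\lambda),\qquad R_{jb}=o(n^{-1/2}).$$

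Here we used $\omega_j(a)\le\|\alpha_j\|_2a$. This proves the bound on $V$.

Since $\mathbb E\|h_*\|_{(b)}\le a$, the terms $\mathbb P_b(w_{jb}h_*)$ average to $O_P(a)=o_P(n^{-1/2})$. This holds for both equal weights and Dirichlet weights.

**Step 2: the center.** Fix $C_*>1+\sup_n\|\alpha_j\|_2$, and put $w'_b=w_{jb}1\{\|w_{jb}\|_{(b)}\le C_*\}$. With probability tending to one, $w'_b=w_{jb}$ for all $b$. Define

$$Z_b=\sqrt m\,\{(\mathbb P_b-P)(Df_0)^2+2\mathbb P_b(w'_be)\}.$$

Given $\bar f$, these variables are independent, identically distributed and centered, with uniformly bounded fourth moments. The errors are independent of the covariates, so their variance is

$$V'=v_j+4\sigma^2\,\mathbb E\big(\|w'_1\|_{(1)}^2\mid\bar f\big).$$

This is bounded above and away from zero. Chebyshev's inequality gives $V-V'=o_P(1)$. By Step 1,

$$\sqrt{Bm}\,(\hat\psi_j-\Psi_j)=B^{-1/2}\sum_bZ_b+o_P(1).$$

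The conditional Berry–Esseen theorem and $Bm/n\to1$ prove the first limit.

**Step 3: the posterior.** Write $W_b=E_b/(B\bar E)$ with independent standard exponential variables $E_b$. Step 1 gives

$$\sqrt{Bm}\,(\tilde\psi_j-\hat\psi_j)=\bar E^{-1}B^{-1/2}\sum_b(E_b-1)(Z_b-\bar Z)+o_P(1)$$

under the joint law. By Markov's inequality, the remainder is also negligible under $\tilde\Pi$, in probability.

The fourth-moment bound gives $B^{-1}\sum_b(Z_b-\bar Z)^2=V'+o_P(1)$ and $B^{-1}\sum_b|Z_b-\bar Z|^3=O_P(1)$. Apply the Berry–Esseen theorem to the sum over the $E_b$, conditionally on the data and $\bar f$. Since $\bar E\to1$ in probability, the second limit follows. $\square$

## D Proofs for the Lower Bounds

We use the method of two fuzzy hypotheses [21, Section 2.7.4]. If two mixtures have total variation distance at most $1/2$, and their target values are separated by $2t$, then every estimator errs by at least $t$ with probability at least $1/4$ under some component. Perturbing the design together with the regression function follows [22].

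### D.1 Mixtures over Phases

Let $\rho$ be a positive continuous density with respect to the uniform law on the circle. Let $\gamma(u,t)$ be bounded and continuous, and periodic in $t$. Take phases $\vartheta_1(x),\dots,\vartheta_N(x)$ with $P\rho(\vartheta_k)=1$. The $k$th model has design $\rho(\vartheta_k)\,dP$ and regression function $f^\circ+\gamma(x^j,\vartheta_k)$.

Let $\varphi$ be the $N(0,\sigma^2)$ density and $\Theta$ a uniform angle. Define a reference law $\mathbb Q$ under which $x\sim P$ and $y-f^\circ(x)$ has density $q_{x^j}$, where

$$q_u(z)=\mathbb E\{\rho(\Theta)\varphi(z-\gamma(u,\Theta))\}.$$

The one-observation likelihood ratios satisfy $\mathbb E_{\mathbb Q}L_kL_l=P\Gamma_{x^j}(\vartheta_k,\vartheta_l)$, with

$$\Gamma_u(t,t')=\rho(t)\rho(t')\int\frac{\varphi(z-\gamma(u,t))\,\varphi(z-\gamma(u,t'))}{q_u(z)}\,dz.$$

The function $\Gamma_u$ is continuous and has mean one on the torus. Jensen's inequality applied to $1/q_u$ gives $\Gamma_u(t,t)\le\|\rho\|_\infty^2\exp(4\|\gamma\|_\infty^2/\sigma^2)$. The uniform mixture of the $n$-sample laws therefore has divergence from $\mathbb Q^n$ bounded by

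$$\chi^2\le\frac{\|\rho\|_\infty^{2n}e^{4n\|\gamma\|_\infty^2/\sigma^2}}N+\Big[\max_{k\ne l}\{P\Gamma_{x^j}(\vartheta_k,\vartheta_l)\}^n-1\Big].\tag{D.1}$$

The bracket vanishes if the phases are pairwise independent and uniform given $x^j$. Two mixtures with the same $\mathbb Q$ and $\chi^2\le1/4$ are within total variation distance $1/2$.

### D.2 Proof of Theorem 3

**Part (i).** We treat the three terms of $r^\circ$ separately. Throughout, $c$ is sufficiently small, and $\ell,\omega,v,\Psi$ refer to $(P,f^\circ)$.

*The complexity term.* Since $x^{-j}$ is atomless, some Borel function $U(x^{-j})$ is uniform on $[0,1]$. Put $\zeta=c\sqrt\epsilon$ and $N=\lceil8e^{m\epsilon}\rceil$. For a large integer $G$, use

$$\rho=1,\qquad\gamma(u,t)=\zeta\cos t,\qquad\vartheta_k=\kappa x^j+2\pi G^kU,\qquad\kappa\in\{0,\epsilon^{-1/(2\beta)}\}.$$

All the perturbations $\zeta\cos\vartheta_k$ lie in $\mathcal S_j$. Both values of $\kappa$ give the same $\mathbb Q$, and the first term of (D.1) is at most $1/8$.

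For integrable $Z$, the Riemann–Lebesgue lemma gives $P(Ze^{2\pi ilU})\to0$ as $|l|\to\infty$. Hence, for $k\ne l$, every nonconstant Fourier moment of $(\vartheta_k,\vartheta_l)$ tends to zero as $G\to\infty$. Here $\Gamma$ does not depend on $u$, so the bracket in (D.1) tends to zero for fixed $n$ and $N$.

The same lemma shows that the importance of $f^\circ+\zeta\cos\vartheta_k$ tends to $\Psi+\zeta^2\kappa^2/2$. For large $G$, both mixtures have $\chi^2\le1/4$, and their targets are separated by $c^2\epsilon^\theta/4$.

*The modulus term.* Choose $h\in\mathcal S_j$ with $\|h\|_2\le\lambda$ and $\ell(h)\ge\omega(\lambda)/2$. Passing from $f^\circ$ to $f^\circ+ch$ increases the importance by at least $c\,\omega(\lambda)$. The Kullback–Leibler divergence between the samples is at most $c^2\log2/\sigma^2$, so Pinsker's inequality applies.

*The sampling term.* Set

$$\frac{dP'}{dP}=1+c\,\frac{(Df^\circ)^2-\Psi}{\max(1,\sqrt{nv})}.$$

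This ratio lies in $[1/2,3/2]$ and differs from one by at most $c/\sqrt n$ in $L^2(P)$. The two sample laws with regression function $f^\circ$ are thus within total variation distance $1/2$. Their targets differ by $c\min(v,\sqrt{v/n})$. If $v<1/n$, the sampling term is already dominated by $\epsilon^\theta$.

*The conditions.* Let $\mathcal F$ consist of $f^\circ$, $f^\circ+ch$ and the $2N$ phase alternatives. Under either design, the maximal inequality for finite classes gives

$$\mathcal R_m(\mathcal G)\le C\big\{c\lambda/\sqrt m+\zeta\sqrt{\log(4N)/m}\big\}\le\epsilon.$$

Every member has squared distance at most $\epsilon$ from $f^\circ$. Markov's inequality gives $\eta_n(M)\le1/M$.

Finally, (A.2) gives $\|D(f_0-f^\circ)\|_2\le C\epsilon^{\theta/2}$ for $f_0\in\mathcal F$. By Cauchy–Schwarz, the modulus at any of these truths is at most

$$C\omega(\lambda)+C(\epsilon^{\theta/2}+n^{-1/2})\lambda^\theta\le Cr^\circ.$$

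The corresponding $\sqrt{v_j}$ is at most $C(\sqrt v+\epsilon^{\theta/2})$. Hence $r_j\le Cr^\circ$ throughout the family.

**Part (ii).** Take $j=1$, let $P$ be uniform on $[0,1]^d$, and put $N=d-1$ and $f^\circ=x^1$. Use

$$\rho(t)=1+\tfrac12\cos t,\qquad\gamma_\pm(u,t)=\pm ca\sin t,\qquad\vartheta_k=a^{-1/\beta}x^1+2\pi x^{k+1}.$$

Each design satisfies (2) with $A=3$. Each regression function lies in $2\mathcal S_1$ and is uniformly within $a$ of $x^1$. Thus (1) and (3) hold.

The substitution $t\mapsto-t$ shows that both signs give the same $\mathbb Q$. The bracket in (D.1) vanishes, and its first term is at most $1/4$ for large $d$. The importances equal

$$\mathbb E\{(1\pm ca^\theta\cos\Theta)^2(1+\tfrac12\cos\Theta)\}=1+\tfrac12c^2a^{2\theta}\pm\tfrac12ca^\theta.$$

They are separated by $ca^\theta$. $\square$

## E Proofs for the Examples

**Proof of Proposition 4.** Part (a) follows from (A.2).

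For (b), the first claim is Cauchy–Schwarz. By scaling, $\omega(t)/t$ is nonincreasing. If it is bounded, then $\ell$ is $L^2(P)$-continuous on the span of $\mathcal S$, and the Riesz theorem gives a representer.

For (c), we have $\ell(h)=\int\{h(1,z)-h(0,z)\}\,dz$. Lemma 1 and Cauchy–Schwarz give

$$|h(u,z)|\le C\sqrt K\,\|h(\cdot,z)\|_{L^2[0,1]}+CK^{-\beta}.$$

Taking $K=t^{-2/(2\beta+1)}$ proves the upper bound. For the lower bound, use $h=cK^{-\beta}\chi(K(1-x^j))$, where $\chi$ is smooth, supported in $[-1,1]$, and has $\chi(0)=1$. $\square$

**Proof of Corollary 5.** Constants may now depend on $s$.

*Upper bounds.* Take $\mathcal F=\mathcal F_s$ and $a=0$. A Hölder ball on $[0,1]^s$ has uniform-norm entropy at most $Cu^{-s/\beta}$ at radius $u$ [23, Theorem 2.7.1]. Thus $\mathcal G$ has entropy at most $C(\log d+u^{-s/\beta})$. Its entropy integral up to $\sqrt\epsilon$ is at most

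$$\mathcal J=C\big(\sqrt{\epsilon\log d}+\epsilon^{1/2-s/(4\beta)}\big).$$

The bracketing inequality [23, Lemma 3.4.2] gives $\mathcal R_m(\mathcal G_\epsilon)\le Cm^{-1/2}\mathcal J\{1+\mathcal J/(\epsilon\sqrt m)\}$. Hence (3) holds for

$$\epsilon=C_1\big\{m^{-2\beta/(2\beta+s)}+(\log d)/m\big\}$$

with $C_1$ large. Since $\mathcal J\le c\sqrt m\,\epsilon$, least squares over $\mathcal F_s$ has squared empirical error $O_P(\epsilon)$, uniformly over truths [24, Theorem 9.1]. Its point mass satisfies (1).

The first term of $\epsilon$ is $O(m^{-1/2})$ when $\beta>s/2$. Its $\theta$th power is $o(m^{-1/2})$ when $\beta>2+s/2$. Theorem 1 and Proposition 4 now give both upper bounds.

In case (b), $\log d=o(n^{(\beta-2)/(2\beta-2)})$ gives $\epsilon^\theta=o(n^{-1/2})$ for $B=1$. Using $B$ blocks multiplies $\epsilon$ by at most $B$. Thus (4) can be met with slowly growing $B$.

*The dimension term.* Let $P$ be uniform, let $\chi\ne0$ be smooth and supported in $(0,1)$, and put $f^\circ=c\chi(x^1)$. Write $\nu=(\log d)/n$. Apply (D.1) with $N=d-1$ and

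$$\rho=1,\qquad\gamma(u,t)=c\sqrt\nu\,\chi(u)\cos t,\qquad\vartheta_k=\kappa x^1+2\pi x^{k+1},\qquad\kappa\in\{0,\nu^{-1/(2\beta)}\}.$$

For small $c$, these regression functions lie in $\mathcal F_s$. When $\beta>2$, they have representers $\alpha_1=-D_1^2f_0$ bounded by one.

The bracket in (D.1) vanishes, and $\chi^2\le\sqrt d/(d-1)\le1/4$ for $d\ge18$. The two values of $\Psi_1$ differ by $\tfrac12c^2\nu^\theta\int\chi^2$. For $d<18$, this term is dominated by the other term in each rate.

*The remaining terms.* For (a), let $K=\lceil n^{1/(2\beta)}\rceil$ and take the density $1+\tfrac12\cos(2\pi Kx^1)$. Compare $x^1/2$ with $x^1/2+cK^{-\beta}\sin(2\pi Kx^1)$. The Kullback–Leibler divergence is at most $c^2/(2\sigma^2)$, and the importances differ by at least $cK^{1-\beta}\asymp n^{-\theta/2}$.

For (b), compare $f^\circ$ with $(1+n^{-1/2})f^\circ$ under the uniform design. The divergence is $O(c^2)$, and the importances differ by order $n^{-1/2}$. $\square$
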